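# Regula Falsi for systems: global convergence under a Bolzano condition, with the secant order at simple roots

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend Regula Falsi, together with its bracket, to systems of $d$ equations in $d$ unknowns. A bracket is a Delaunay simplex of the evaluated points whose ordinates have the origin in their convex hull. The function is continuous on a convex polytope and satisfies a boundary condition that reduces to $f(a)f(b)<0$ for $d=1$. We prove that brackets always exist and that the residuals of the classic method tend to zero, also with scaling factors bounded away from zero. We then give a modified method with one evaluation per step and no derivatives, grids or restarts. Its bracket radius exceeds $\varepsilon$ in only $O(\varepsilon^{-d})$ steps. This becomes $O(\log(1/\varepsilon))$ if at each root the function has a homogeneous leading term that vanishes only there. If the iterates accumulate at a simple root (invertible linear part, quadratic remainder), they converge to it, and the last $d+1$ of them eventually form nested simplices around it. Errors and radii then have order $\tau_d$, the positive root of $t^{d+1}=t^d+1$. This is the order of the multivariate secant method, obtained without its general position hypothesis. Costs are counted in function evaluations, in exact arithmetic.

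**Keywords:** Nonlinear systems; Modified Regula Falsi; Bracketing; Global convergence; Delaunay triangulation

## 1. Introduction

For one real equation $f(x)=0$, a change of sign is enough to start an iteration that is both safe and fast. Regula Falsi keeps a bracket and converges for every continuous function. Scaling a retained ordinate, as in the Illinois [4] and Anderson–Björck [1] methods, makes it superlinear at simple roots.

Fernández-Díaz and Menéndez-Pérez [7] collected these modifications in one framework, Scaling Factor Regula Falsi (SFRF). Their aim is a single derivative-free iteration that converges globally, shrinks its bracket, is fast at simple roots and remains usable at multiple roots. We pursue the same aim for systems, where these properties have belonged to different families of methods.

The first family keeps the interpolation. Wolfe's secant method [20] uses one evaluation per step and has R-order at least $\tau_d$, the positive root of

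$$t^{d+1}=t^d+1. \tag{1}$$

This result is local, and it assumes that the iterates stay in general position, which the method does not ensure [12, Section 11.3]. Polak [13] and Gragg and Stewart [8] gave safeguarded versions for smooth functions. Two-sided versions of Regula Falsi, such as [19], require order and convexity hypotheses.

The second family keeps the topology. It contains the simplicial methods of Scarf [18] and of Eaves and Saigal [5], and generalized bisection [6]. Simplicial methods need only continuity and a boundary condition, and they work on a sequence of grids. The closest antecedents of our results are due to Saigal [16] and to Saigal and Todd [17], who accelerated them for functions with a Lipschitz derivative. The accelerated cycles converge quadratically, like Newton's method with a difference Jacobian, which costs $d+1$ evaluations per cycle.

In this work we show that Regula Falsi itself extends to systems if its brackets are taken among the Delaunay simplices of the evaluated points. We assume continuity and the Bolzano condition of Section 2. The residuals of the classic method then tend to zero (Theorem 1).

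We next shift each false position along one of $d+1$ fixed directions. The bracket radius of this method always tends to zero (Theorem 2), with a logarithmic step count for a class of multiple roots (Theorem 3). Our main result, Theorem 4, concerns a run that accumulates at a simple root. Its brackets eventually are nested, contain the root, and shrink with order $\tau_d$ per evaluation. From then on every step is a Regula Falsi step with positive scaling factors.

Several ingredients come from elsewhere. The condition on the ordinates of a bracket is the vector labelling of simplicial methods. The variance in (3) is the quantity used by Rajan [14] to characterize Delaunay triangulations. Inserting points in empty balls and counting them by packing is the principle of Delaunay refinement [15], and Delaunay meshes have been used to locate complex roots [10]. For $d=1$, our shift resembles the truncation step of Oliveira and Takahashi [11].

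## 2. Developing the framework for systems

Let $P\subset\mathbb R^d$ be a $d$-dimensional convex polytope of diameter $D$. Norms and balls are Euclidean.

**Definition.** A continuous map $f:P\to\mathbb R^d$ satisfies the *Bolzano condition* if

$$0\notin\operatorname{conv}f(\Phi)\ \text{ for every facet }\Phi\text{ of }P,\qquad \deg(f,\operatorname{int}P,0)\ne0. \tag{B}$$

Here $\deg$ is the Brouwer degree. For $d=1$, condition (B) is $f(a)f(b)<0$. It holds on a box when each component $f_i$ is negative on one of the two facets normal to the $i$th axis and positive on the other. If $f$ has nonzero degree on a ball, uniform continuity gives (B) on every inscribed polytope whose vertices are dense enough in the sphere. We assume (B) throughout.

Let $X\subset P$ be a finite set containing the vertices of $P$. It represents the points evaluated so far.

**Definition.** A $d$-simplex $\sigma$ with vertices $y_0,\dots,y_d\in X$ is a *Delaunay simplex* of $X$ if its open circumscribed ball $B(o,R)$ contains no point of $X$. We call $o$ its centre and $R$ its radius. It is a *bracket* if, in addition,

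$$0\in\operatorname{conv}\{f(y_0),\dots,f(y_d)\}.$$

We use the standard fact that $P=\operatorname{conv}X$ has a triangulation by Delaunay simplices, whether or not $X$ is in general position [3].

Positive scaling of the ordinates preserves a bracket. Thus the scaling factors of [7] make sense in every dimension.

**Definition.** Given a bracket and factors $\gamma_i\in(0,1]$, a *scaled false position* is a point

$$c=\sum_i\lambda_iy_i,\qquad\text{where}\quad \lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad\sum_i\lambda_i\gamma_if(y_i)=0. \tag{2}$$

When all $\gamma_i=1$, we call it a *false position* and write $p$ and $\mu_i$ for $c$ and $\lambda_i$.

In both algorithms below, $X_0$ is the vertex set of $P$ and $X_{n+1}=X_n\cup\{x_n\}$. Choices left open may be made arbitrarily.

**Algorithm 1.** Regula Falsi for systems, at step $n\ge0$.

(i) Choose a bracket of $X_n$ and scaling factors for its vertices.

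(ii) Let $x_n$ be a point given by (2). Evaluate $f(x_n)$, and **stop** if it is zero.

For $d=1$ and unit factors, this is the classic method. For $d\ge2$, a bracket need not contain a root, and successive brackets need not be nested. The next example shows why they must be allowed to move.

**Example.** On the triangle with vertices $(0,1)$, $(-1,-1)$, $(1,-1)$, take

$$f(s,t)=\bigl(s-\varepsilon(1-t^2)(t-\varepsilon/2),\ \ t-\varepsilon(1-t^2)\bigr)$$

with small $\varepsilon>0$. This map is close to the identity, so (B) holds. It fixes the three vertices, so the first false position is the origin, where $f=(\varepsilon^2/2,-\varepsilon)$.

Of the three subtriangles at the origin, only the one containing $(0,1)$ and $(-1,-1)$ has ordinates surrounding zero. It lies in $s\le0$. The unique root has $t>\varepsilon/2$ and $s=t(t-\varepsilon/2)>0$. A nested method therefore loses the root in its first step, and no later scaling can recover it.

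## 3. General convergence properties

For a Delaunay simplex $\sigma$, put $\pi_\sigma(x)=R^2-|x-o|^2$. This function is positive exactly in the open ball of $\sigma$.

**Lemma 1.** *Let $\sigma$ be a Delaunay simplex of $X$.*

*(a) If $x=\sum\lambda_iy_i$ is a convex combination of its vertices, then*

$$\pi_\sigma(x)=\sum_i\lambda_i|y_i-x|^2. \tag{3}$$

*For every $x$ in its closed ball,*

$$\pi_\sigma(x)\le2R\operatorname{dist}(x,X). \tag{4}$$

*(b) A Delaunay simplex $\sigma'$ of $X$ that meets the interior of $\sigma$ has the same ball as $\sigma$.*

*(c) Let $p\in\sigma$ and $0<\kappa\le1$. Let $u$ be a unit vector with $\langle u,o-p\rangle\ge\kappa|o-p|$. Then $\pi_\sigma(p+tu)\ge\kappa tR$ for $0<t\le\kappa R/2$.*

**Proof.** (a) Averaging $|y_i-o|^2=R^2$ gives $R^2=\sum\lambda_i|y_i-x|^2+|x-o|^2$, which is (3). Since the ball is empty, $R-|x-o|\le\operatorname{dist}(x,X)$. Multiplying by $R+|x-o|\le2R$ gives (4).

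(b) The function $\pi_\sigma-\pi_{\sigma'}$ is affine. It is nonnegative at the vertices of $\sigma$ and nonpositive at those of $\sigma'$. It is therefore nonnegative on $\sigma$ and zero at an interior point, so it vanishes identically.

(c) With $s=|o-p|\in[0,R]$,

$$\pi_\sigma(p+tu)\ge R^2-s^2+2\kappa ts-t^2.$$

The right side is concave in $s$. Its values at the endpoints, $R^2-t^2$ and $2\kappa tR-t^2$, are both at least $\kappa tR$. □

**Lemma 2.** *Every set $X$ as above has a bracket. There is $\delta>0$, depending only on $f$ and $P$, such that every bracket and each of its false positions satisfy*

$$\operatorname{dist}(p,\partial P)\ge\delta,\qquad R\le R^*:=D+\frac{D^2}{2\delta}. \tag{5}$$

**Proof.** Let $g$ be the piecewise affine interpolant of $f$ on a Delaunay triangulation. On a facet $\Phi$, both $f$ and $g$ take values in $\operatorname{conv}f(\Phi)$. Their linear homotopy thus has no zero on $\partial P$. Hence $g$ has nonzero degree and has a zero. A $d$-simplex of the triangulation containing that zero is a bracket.

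Fix a facet $\Phi$, and let $h(x)$ be the distance from $x\in P$ to its hyperplane. This is an affine function on $P$. By separation there are a vector $a$ and $b>0$ with $\langle a,f\rangle\ge2b$ on $\Phi$. The compact set where $\langle a,f\rangle\le b$ is disjoint from $\Phi$, so for a large enough $C$,

$$\langle a,f(x)\rangle\ge b-Ch(x)\qquad(x\in P).$$

Averaging over the vertices of a bracket with the weights $\mu_i$ gives $h(p)\ge b/C$. Let $\delta$ be the least of these bounds over the facets.

For $x\in X$ we have $|x-o|\ge R\ge|p-o|$, and therefore

$$2\langle x-p,o-p\rangle\le|x-p|^2\le D^2.$$

The left side is affine in $x$, so it is at most $D^2$ throughout $P$. Since $P$ contains the ball of radius $\delta$ about $p$, we get $|o-p|\le D^2/(2\delta)$. Finally, $R\le|y_0-p|+|p-o|$. □

**Theorem 1.** *Assume (B), and suppose that all factors used in Algorithm 1 lie in $[\Gamma,1]$ for a fixed $\Gamma>0$. Then the algorithm stops at a root, or $f(x_n)\to0$. In the second case every accumulation point of $\{x_n\}$ is a root.*

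**Proof.** Suppose that it does not stop. We have $\operatorname{dist}(x_n,X_n)\to0$, since otherwise $P$ would contain infinitely many points at mutual distances bounded below. By (3), (4) and (5), the weights at step $n$ satisfy

$$\sum_i\lambda_i|y_i-x_n|^2\le2R^*\operatorname{dist}(x_n,X_n)\longrightarrow0.$$

Given $\varepsilon>0$, uniform continuity gives $C_\varepsilon$ such that $|f(x)-f(y)|\le\varepsilon+C_\varepsilon|x-y|^2$ on $P$. By (2),

$$\Gamma|f(x_n)|\le\Bigl|\sum_i\lambda_i\gamma_i\bigl(f(x_n)-f(y_i)\bigr)\Bigr|\le\varepsilon+C_\varepsilon\sum_i\lambda_i|y_i-x_n|^2.$$

Let $n\to\infty$ and then $\varepsilon\to0$. □

Already for $d=1$, the classic method can retain a vertex forever and converge slowly. We now remove this defect.

## 4. A new method for systems

### 4.1. The shifted Regula Falsi method

Fix the vertices $e_0,\dots,e_d$ of a regular simplex inscribed in the unit sphere. Its inradius is $1/d$, and

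$$\langle e_k,e_l\rangle=-\frac1d\quad(k\ne l),\qquad\max_k\langle e_k,w\rangle\ge\frac{|w|}d\quad(w\in\mathbb R^d). \tag{6}$$

**Algorithm 2.** Shifted Regula Falsi, at step $n\ge0$.

(i) (Bracket) Choose a bracket $\sigma_n$ of $X_n$. If $n\ge1$ and some bracket has $x_{n-1}$ as a vertex, choose one that does. Let $o_n$ be its centre, $R_n$ its radius and $p_n$ a false position. Put

$$v_n=\sum_i\mu_i|y_i-p_n|^2,\qquad K_n=\frac1D\log\Bigl(2+\frac D{R_n}\Bigr),\qquad\bar\rho_n=\min\Bigl\{\frac{R_n}{2d},\operatorname{dist}(p_n,\partial P)\Bigr\}.$$

(ii) (Direction) Choose an index $k(n)$ maximizing $\langle e_k,o_n-p_n\rangle$.

(iii) (Short step) If $n=0$, or if $R_n$ is at most half the radius at the latest short step, put $\rho_n=\min\{\bar\rho_n,K_nv_n\}$.

(iv) (Long step) Otherwise put $\rho_n=\bar\rho_n$.

(v) Evaluate $f$ at

$$x_n=p_n+\rho_ne_{k(n)}, \tag{7}$$

and **stop** if the value is zero.

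For $d=1$, the shift points towards the farther endpoint, as it does in the Illinois method. On a small interval $[a,b]$, a short step amounts to scaling the ordinate there by about $1-K_n(b-a)$. Long steps play the part of the occasional small scaling factors in [7].

From now on we consider runs that do not stop. No evaluated point is then a root, so $v_n>0$ and $\rho_n>0$. Also $x_n\in P$. By Lemma 1(c) with $\kappa=1/d$, and by (4),

$$x_n\in B(o_n,R_n),\qquad\operatorname{dist}(x_n,X_n)\ge\frac{\rho_n}{2d}. \tag{8}$$

For $d\ge2$, the point $x_n$ may lie outside $\sigma_n$.

### 4.2. Behaviour for continuous functions

Define

$$Z_\varepsilon=\bigl\{x\in P:\ 0\in\operatorname{conv}f\bigl(P\cap\bar B(x,4\varepsilon)\bigr)\bigr\},$$

and let $N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ covering $Z_\varepsilon$.

**Theorem 2.** *Assume (B). For $0<\varepsilon\le\delta$, the number of steps of Algorithm 2 with $\varepsilon<R_n\le2\varepsilon$ is at most*

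$$1+(1+16d^2)^dN(\varepsilon). \tag{9}$$

*The number with $R_n>\varepsilon$ is $O(\varepsilon^{-d})$, with a constant depending only on $d$, $D$ and $\delta$. In an infinite run, $R_n\to0$ and $f(x_n)\to0$.*

**Proof.** The radius is at least halved from one short step to the next. Hence at most one short step has $\varepsilon<R_n\le2\varepsilon$.

A long step in this range has $p_n\in Z_\varepsilon$ and, by (5), $\varepsilon/(2d)\le\rho_n\le\varepsilon$. The resulting points $x_n$ thus lie in $N(\varepsilon)$ balls of radius $2\varepsilon$. By (8), their mutual distances are at least $\varepsilon/(4d^2)$. Comparing volumes, each ball contains at most $(1+16d^2)^d$ of them. This proves (9).

In the same way, the steps with $R_n>\delta$ comprise at most $1+\log_2(R^*/\delta)$ short steps and $(1+8d^2D/\delta)^d$ long steps. Since $N(\varepsilon)\le(1+2D/\varepsilon)^d$, summing (9) over dyadic scales gives the second bound. In particular $R_n\to0$.

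The vertices of $\sigma_n$ lie within $2R_n$ of $x_n$, and $f(x_n)=\sum\mu_i(f(x_n)-f(y_i))$. Uniform continuity gives $f(x_n)\to0$. □

### 4.3. Behaviour for multiple roots

**Definition.** A root $\alpha$ is *homogeneous of order* $m>0$ if

$$f(x)=H(x-\alpha)+o(|x-\alpha|^m),$$

where $H$ is continuous, $H(tw)=t^mH(w)$ for $t>0$, and $H(w)\ne0$ for $w\ne0$.

Examples are the roots of $\operatorname{sign}(x)|x|^m$, isolated zeros of holomorphic functions in $\mathbb C=\mathbb R^2$, and isolated zeros of piecewise affine maps. The root of $(s^3,t)$ is not of this kind.

**Theorem 3.** *Assume (B), and suppose that every root is homogeneous of some order. Then only $O(\log(1/\varepsilon))$ steps of Algorithm 2 have $R_n>\varepsilon$, as $\varepsilon\to0$. At all other steps, $x_n$ lies within $O(\varepsilon)$ of a root. The constants depend on $f$ and $P$.*

**Proof.** The roots are isolated, so they form a finite set $Z$. We claim that there is $C$ with $\operatorname{dist}(z,Z)\le C\varepsilon$ for all $\varepsilon>0$ and $z\in Z_\varepsilon$.

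Otherwise there are $z_j\in Z_{\varepsilon_j}$ with $\operatorname{dist}(z_j,Z)/\varepsilon_j\to\infty$, and so $\varepsilon_j\to0$. Along a subsequence $z_j\to\alpha$, and $\alpha$ is a root by continuity. Put $t_j=|z_j-\alpha|$. We may also assume that $(z_j-\alpha)/t_j$ tends to a unit vector $w$.

Since $\varepsilon_j/t_j\to0$, the values of $t_j^{-m}f$ on $P\cap\bar B(z_j,4\varepsilon_j)$ tend uniformly to $H(w)\ne0$. This contradicts $z_j\in Z_{\varepsilon_j}$ and proves the claim.

Thus $N(\varepsilon)$ is bounded, and summing (9) over dyadic scales gives the count. If $R_n\le\varepsilon$, then $p_n\in Z_\varepsilon$ and $|x_n-p_n|\le\varepsilon$, which gives the second assertion. □

The orders of the roots are not supplied to the algorithm.

### 4.4. Behaviour for simple roots

**Definition.** A root $\alpha$ is *simple* if, for an invertible matrix $A$,

$$f(x)=A(x-\alpha)+O(|x-\alpha|^2). \tag{10}$$

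This holds when $f'$ is Lipschitz near $\alpha$ and $f'(\alpha)$ is invertible. It does not require differentiability at any other point.

We will show that the iterates near a simple root arrange themselves along the $d+1$ rays $\alpha+te_k$. This arrangement replaces the general position hypothesis.

**Definition.** Put $\eta=1/(4d)$. A vector $z\ne0$ has *type* $k$ if $\bigl|z/|z|-e_k\bigr|\le\eta$. It has at most one type.

**Lemma 3.** *Suppose that each of $z_0,\dots,z_d$ has a type.*

*(a) If some type is missing, then $0\notin\operatorname{conv}\{z_i\}$.*

*(b) If all types occur, then for every $w$ some $z_i$ satisfies $\langle z_i,w\rangle\ge|z_i||w|/(2d)$. The convex hull of the $z_i$ contains the ball of radius $\min_i|z_i|/(2d)$ about $0$. The barycentric coordinates $\lambda_i$ of $0$ satisfy*

$$\lambda_i|z_i|\ge\frac1{2d+1}\sum_j\lambda_j|z_j|. \tag{11}$$

**Proof.** (a) If type $k$ is missing, (6) gives $\langle e_k,z_i\rangle\le(\eta-1/d)|z_i|<0$ for all $i$.

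(b) The first assertion follows from (6), because $1/d-\eta\ge1/(2d)$. It bounds the support function of the convex hull from below, which gives the second.

In particular, the unit vectors $u_i=z_i/|z_i|$ span a simplex containing every point $-u_i/(2d)$. Since

$$0=\frac1{2d+1}\,u_i+\frac{2d}{2d+1}\Bigl(-\frac{u_i}{2d}\Bigr),$$

each barycentric coordinate of $0$ in that simplex is at least $1/(2d+1)$. These coordinates are $\lambda_i|z_i|/\sum_j\lambda_j|z_j|$. □

In Lemmas 4–6 we fix an infinite run that accumulates at a simple root $\alpha$. Replacing $f$ by $A^{-1}f$ changes neither brackets nor false positions. After this replacement and a translation, we may assume that

$$\alpha=0,\qquad|f(x)-x|\le L|x|^2\quad(x\in P) \tag{12}$$

for some $L>0$. We write $a_n\asymp b_n$ if $a_n/b_n$ eventually lies between two positive constants.

**Lemma 4.** *There is an open ball $U$ about $0$ such that every evaluated point in $U$ is an iterate $x_n$ with*

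$$|p_n|\le2Lv_n,\qquad\rho_n/2\le|x_n|\le2\rho_n. \tag{13}$$

*For these points, $x_n$ and $f(x_n)$ both have type $k(n)$, and $|x_n|/2\le|f(x_n)|\le2|x_n|$.*

**Proof.** Theorem 2 gives $R_n\to0$, so $K_n\to\infty$ and $K_nR_n\to0$. By (3), $v_n\le R_n^2$. Together with (5), this shows that for large $n$

$$\rho_n=K_nv_n\ \text{ at short steps},\qquad\rho_n=\frac{R_n}{2d}\ \text{ at long steps}. \tag{14}$$

In both cases $v_n/\rho_n\to0$. Choose $n_0$ such that $\rho_n\le1/(4L)$ and $2Lv_n\le\eta\rho_n/4$ for $n\ge n_0$. Since $0$ is never evaluated, we can choose $U$ disjoint from $X_{n_0}$ and of radius at most $\eta/(4L)$.

Let $x_n\in U$. Then $n\ge n_0$ and $|p_n|\le1/(2L)$. From $\sum\mu_if(y_i)=0$ and (12),

$$|p_n|\le L\sum_i\mu_i|y_i|^2=L\bigl(v_n+|p_n|^2\bigr).$$

Hence $|p_n|\le2Lv_n$. By (7) and (12),

$$|x_n-\rho_ne_{k(n)}|\le\frac\eta4\rho_n,\qquad|f(x_n)-x_n|\le\frac\eta4|x_n|.$$

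The norm bounds follow. The types follow by applying $\bigl|a/|a|-b/|b|\bigr|\le2|a-b|/|b|$ to both inequalities. □

Lemmas 3 and 4 have the following consequence for a Delaunay simplex contained in $U$:

$$\text{it is a bracket}\iff\text{its vertices have all }d+1\text{ types}\iff\text{it contains }0. \tag{15}$$

In that case $0$ is an interior point.

**Lemma 5.** *For all large $n$, the bracket $\sigma_n$ lies in $U$ and contains $0$ in its interior. In particular $x_n\to0$.*

**Proof.** Suppose first that a set $X$ contains points of all types, with norms at most $r$. Consider a Delaunay simplex of $X$ containing $0$, with centre $o$ and radius $R$. Each of those points $z$ satisfies $|z-o|\ge R\ge|o|$, and so $2\langle z,o\rangle\le|z|^2$. By Lemma 3(b), one of them has $\langle z,o\rangle\ge|z||o|/(2d)$. Therefore $|o|\le dr$ and

$$R\le|z-o|\le(d+1)r. \tag{16}$$

Let $r_U$ be the radius of $U$. We consider only indices beyond which $4(d+1)R_n<r_U$. Since $0$ is an accumulation point and $\sigma_n\subset\bar B(x_n,2R_n)$, some such $\sigma_n$ lies in $U$. We show that then $\sigma_{n+1}\subset U$.

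By (15), $\sigma_n$ contains $0$ in its interior and has vertices of all types. These vertices and $x_n$ have norms at most $2R_n$. Let $\sigma'$ be a Delaunay simplex of $X_{n+1}$ containing $0$. By (16) its radius is at most $2(d+1)R_n$, so $\sigma'\subset U$. By (15), it is a bracket.

The point $x_n$ is a vertex of $\sigma'$. Otherwise $\sigma'$ would be a Delaunay simplex of $X_n$, and by Lemma 1(b) its ball would be $B(o_n,R_n)$. By (8) that ball contains the point $x_n\in X_{n+1}$, which is impossible.

Rule (i) therefore selects a bracket $\sigma_{n+1}$ with vertex $x_n$. It lies in $\bar B(0,2R_n+2R_{n+1})\subset U$. Induction and (15) complete the proof. □

For large $n$, let $r_k(n)$ be the least norm of a point of type $k$ in $X_n\cap U$. Put

$$m_n=\min_kr_k(n)=\operatorname{dist}(0,X_n),\qquad M_n=\max_kr_k(n).$$

The last inequality in the next lemma says that rule (ii) selects a ray whose nearest point is still comparatively far from the root.

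**Lemma 6.** *For all large $n$,*

$$\frac{M_n}2\le R_n\le(d+1)M_n,\qquad v_n\asymp m_nM_n,\qquad r_{k(n)}(n)\ge\frac{M_n}{16d}. \tag{17}$$

**Proof.** The vertices of $\sigma_n$ have all types and norms at most $2R_n$, so $M_n\le2R_n$. The upper bound on $R_n$ is (16).

By (3), (4) and (13),

$$v_n\le2R_n\bigl(m_n+|p_n|\bigr)\le2R_nm_n+4LR_nv_n.$$

Thus $v_n\le4R_nm_n$ for large $n$, and also $|p_n|=o(m_n)$.

For the lower bound on $v_n$, apply (11) to the ordinates $f(y_i)$. With Lemma 4, it gives $\mu_i|y_i|\ge m_n/(8d+4)$ for every $i$. Some vertex has norm at least $M_n$, so

$$v_n+|p_n|^2=\sum_i\mu_i|y_i|^2\ge\frac{m_nM_n}{8d+4}.$$

Since $|p_n|^2\le4L^2v_n^2=o(v_n)$, we obtain $v_n\asymp m_nM_n$.

Finally, let $z\in X_n\cap U$ have type $k(n)$. Write $z=p_n+tu$ with $|u|=1$. Because $|p_n|=o(m_n)$ and $|z|\ge m_n$, for large $n$ we have

$$0<t\le2|z|,\qquad|u-e_{k(n)}|\le2\eta=\frac1{2d}.$$

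Rule (ii) and (6) give $\langle u,o_n-p_n\rangle\ge|o_n-p_n|/(2d)$. The point $z$ is outside the open ball of $\sigma_n$, so Lemma 1(c), with $\kappa=1/(2d)$, forces $t>R_n/(4d)$. Hence $|z|\ge R_n/(8d)\ge M_n/(16d)$. □

We can now prove the main result.

**Theorem 4.** *Assume (B). Suppose that an infinite run of Algorithm 2 accumulates at a root $\alpha$ satisfying (10). Then $x_n\to\alpha$, and the following statements hold for all large $n$.*

*(a) Step $n$ is short, and*

$$\sigma_n=\operatorname{conv}\{x_{n-d-1},\dots,x_{n-1}\},\qquad\alpha\in\operatorname{int}\sigma_n,\qquad\sigma_{n+1}\subset\sigma_n.$$

*(b) The point $x_n$ is a scaled false position (2) of $\sigma_n$. Its factors lie in $(0,1]$ and tend to $1$.*

*(c) With $\tau_d$ given by (1),*

$$\log\frac1{|x_n-\alpha|}\asymp\tau_d^{\,n},\qquad\log\frac1{R_n}\asymp\tau_d^{\,n}. \tag{18}$$

**Proof.** We use the normalization (12). Convergence is Lemma 5.

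(a) By (13), (14) and (17), the short steps satisfy

$$|x_n|\asymp K_nM_nm_n,\qquad\text{and hence}\qquad|x_n|=o(m_n). \tag{19}$$

Since $R_n\to0$, there are infinitely many short steps. Denote them by $n_1<n_2<\cdots$, and put $a_j=|x_{n_j}|$. Then $a_j=o(m_{n_j})$ and $a_{j+1}=o(a_j)$.

For large $i$, a long step $n$ between $n_i$ and $n_{i+1}$ satisfies

$$|x_n|\ge\frac{R_n}{4d}>\frac{R_{n_i}}{8d}\ge\frac{M_{n_i}}{16d}. \tag{20}$$

We claim that, for large $j$,

$$M_{n_{j+t}}\ge(16d)^{-t}m_{n_j}\qquad(0\le t\le d). \tag{21}$$

This is clear for $t=0$. Let $1\le t\le d$, and assume it for smaller values. The points of $X_{n_j}$ have norms at least $m_{n_j}$. By (20), the points added by long steps between $n_j$ and $n_{j+t}$ have norms at least $(16d)^{-t}m_{n_j}$. The remaining points of $X_{n_{j+t}}$ come from only $t\le d$ short steps, so they miss some type. For that type $k$ we have $r_k(n_{j+t})\ge(16d)^{-t}m_{n_j}$, which proves (21).

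It follows that $a_j=o(M_{n_{j+t}})$ for $0\le t\le d$. Suppose that $k(n_{j+t})=k(n_j)$ with $1\le t\le d$. The last inequality of (17) would give $a_j\ge M_{n_{j+t}}/(16d)$, which is false for large $j$. Thus any $d+1$ consecutive late short steps produce points of all types. Consequently

$$M_{n_{j+d}+1}\le a_j=o(M_{n_{j+d}}).$$

By (17), $R_{n_{j+d}+1}\le R_{n_{j+d}}/2$ for large $j$. Every late short step is therefore followed by a short step, and so all late steps are short.

Now (19) holds for all large $n$, and the last $d+1$ iterates have distinct types. Hence

$$m_n=|x_{n-1}|,\qquad M_n=|x_{n-d-1}|. \tag{22}$$

The vertices of $\sigma_n$ have norms at most $2R_n\le2(d+1)M_n$. Apart from the last $d+1$ iterates, every point of $X_n$ has norm at least $m_{n-d-1}$, and $m_{n-d-1}/M_n\to\infty$. So the vertices of $\sigma_n$ are the last $d+1$ iterates.

By Lemma 3(b), $\sigma_n$ contains the ball of radius $m_n/(2d)$ about $0$. By (19), $x_n$ is interior to this ball. This gives $\sigma_{n+1}\subset\sigma_n$.

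(b) Let $\lambda_i(x)$ be the barycentric coordinates in $\sigma_n$. Each is affine, positive at $0$, and nonnegative on the ball just mentioned. Therefore

$$|\lambda_i(x)-\lambda_i(0)|\le\lambda_i(0)\,\frac{2d|x|}{m_n}.$$

Both $|x_n|$ and $|p_n|$ are $o(m_n)$, so the ratios $\lambda_i(p_n)/\lambda_i(x_n)$ tend to $1$. Divide these ratios by their maximum and call the results $\gamma_i$. Then $\lambda_i(x_n)\gamma_i$ is proportional to $\mu_i=\lambda_i(p_n)$, and (2) holds with $c=x_n$.

(c) Put $\ell_n=\log(1/|x_n|)$. By (17) and (22), $K_n\asymp\ell_{n-d-1}$. Then (19) gives

$$\ell_n=\ell_{n-1}+\ell_{n-d-1}+O(\log\ell_{n-d-1}).$$

The sequence $\ell_n$ eventually increases to infinity. Hence $\ell_n\ge\frac32\ell_{n-d-1}$ for large $n$, and it grows at least geometrically. We can thus write

$$\ell_n=(1+\epsilon_n)(\ell_{n-1}+\ell_{n-d-1}),\qquad\sum|\epsilon_n|<\infty.$$

For $b_n=\ell_n/\tau_d^{\,n}$ this reads

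$$b_n=(1+\epsilon_n)\bigl(\tau_d^{-1}b_{n-1}+\tau_d^{-d-1}b_{n-d-1}\bigr).$$

By (1), the two coefficients in the second factor sum to one. Start at a large index. By induction, $b_n$ is at least the smallest of the $d+1$ starting values times $\prod(1-|\epsilon_i|)$, and at most the largest of them times $\prod(1+|\epsilon_i|)$. Both products are positive and finite, so $\ell_n\asymp\tau_d^{\,n}$. The statement about $R_n$ follows from (17) and (22). □

**Corollary.** *Assume (B), and suppose that all roots in $P$ are simple. Every run of Algorithm 2 stops at a root or converges to one. In the second case, it encloses that root in a simplex of diameter at most $\varepsilon$ within*

$$\frac{\log\log(1/\varepsilon)}{\log\tau_d}+O(1)$$

*evaluations as $\varepsilon\to0$. The last term depends on $f$, $P$ and the run.*

**Proof.** An infinite run has an accumulation point, which is a root by Theorem 2. Apply Theorem 4. □

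The hypothesis is generic for smooth maps. If $f$ is $C^2$ near $P$ and satisfies (B), Sard's theorem shows that the corollary applies to $f-y$ for almost every small vector $y$.

## 5. Comparison with other methods

As in [7], we compare computational efficiencies, that is, orders per function evaluation. Table 1 sets Algorithm 2 beside a quadratically convergent cycle of $d+1$ evaluations, the Newton-type behaviour at which the accelerations in [16,17] aim.

**Table 1.** Computational efficiency at a simple root.

| $d$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Quadratic cycle, $2^{1/(d+1)}$ | 1.414 | 1.260 | 1.189 | 1.122 | 1.065 |
| Algorithm 2, $\tau_d$ | 1.618 | 1.466 | 1.380 | 1.285 | 1.184 |

From (1), $\log\tau_d\sim(\log d)/d$. In the limit of high accuracy, Algorithm 2 therefore needs fewer evaluations than such a cycle by a factor asymptotic to $\log_2d$.

Wolfe's method has the same guaranteed order only near the root and in general position. Algorithm 2 creates the required geometry itself, starts from (B), and eventually encloses the root without any convexity assumption. One could also switch between a simplicial method and a safeguarded secant method. Here the single formula (7) serves in both phases, and only the length of the shift changes.

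For $d=1$, the Anderson–Björck method has a higher order, so the interest of Theorem 4 is in $d\ge2$. For general continuous maps, an exponential dependence on the dimension cannot be avoided [9]. We do not claim that the exponent $d$ in Theorem 2 is optimal: for approximate fixed points of Lipschitz maps with $d\ge2$, divide and conquer attains the exponent $d-1$ [2].

These comparisons are theoretical, and we report no numerical experiments. Algorithm 2 stores all evaluated points, and finding a bracket may be expensive in high dimension. The enclosure in Theorem 4 holds from some step onward, but we give no test that identifies this step.

## 6. Conclusions

Delaunay simplices provide a bracket for systems that is preserved by scaling the ordinates. With it, the residuals of Regula Falsi tend to zero for every continuous map satisfying the Bolzano condition.

Shifting the false position makes the radius tend to zero as well, with a logarithmic step count when all roots are homogeneous. At a simple root, the shifted method eventually becomes a scaling factor method on nested enclosing simplices, with the order of the multivariate secant method.

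Two questions remain open. The first is whether the same conclusions can be reached with positive scaling factors at every step, computed from the ordinates alone as in [7]. The second is whether brackets adapted to the shape of the function give a logarithmic step count at singular roots that are not homogeneous.
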